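\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Q}{\mathbb{Q}_{\geq 0}}
\newcommand{\R}{\mathbb{R}_{\geq 0}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\err}{\mathit{err}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\cmd}[1]{\mathsf{#1}}

\title{Language Emptiness for One Parametric Clock\\ Beyond Integer Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Parametric timed automata compare their clocks with unknown constants.
Bene\v{s}, Bezd\v{e}k, Larsen and Srba proved that if only one clock is
compared with parameters and all parameters are integers, then in continuous
time one can decide whether some valuation makes the language nonempty
(reachability) and whether some valuation makes it empty (safety). We determine
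how far integrality can be relaxed in their model, where guards compare single
clocks with constants or single parameters. With one parametric clock, $n$
nonparametric clocks, $r$ rational (or real) parameters and any number of
integer parameters, each of the two problems is decidable if and only if
$nr\le 1$. In particular, one rational parameter and two nonparametric clocks
suffice for undecidability, even if the parameter is confined to an arbitrarily
short open interval. The best previous bound, due to Miller (2000), needed three
nonparametric clocks, and the cases of one and two were open. The
undecidability of reachability for $n=1$ builds on a recent theorem of Tan and
Wang.
\end{abstract}

\section{Introduction}\label{sec:intro}

Timed automata~\cite{AD94} describe real-time systems by means of clocks that
are compared with fixed constants. Alur, Henzinger and Vardi~\cite{AHV93}
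allowed some of these constants to be unknown \emph{parameters}. The clocks that
are compared with parameters are called \emph{parametric}, and the others
\emph{nonparametric}. The \emph{reachability} problem asks for parameter values
that make the language nonempty, and the \emph{safety} problem asks for values
that make it empty.

Bene\v{s}, Bezd\v{e}k, Larsen and Srba~\cite{BBLS15} proved that both problems
are decidable in continuous time for one parametric clock, any number of
nonparametric clocks and any number of \emph{integer} parameters. The
restriction to integers is motivated by a theorem of Miller~\cite{Miller00}:
with one rational parameter, reachability is undecidable for one parametric and
three nonparametric clocks. The cases of one and two nonparametric clocks are
listed as open in Andr\'e's survey~\cite[Table~2]{Andre19}.

We close this gap. Call a parameter \emph{dense} if it ranges over the
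nonnegative rationals; all results hold equally for the nonnegative reals. For
automata with one parametric clock we prove that reachability and safety are
(i)~undecidable with two nonparametric clocks and one dense parameter,
(ii)~undecidable with one nonparametric clock and two dense parameters, and
(iii)~decidable with one nonparametric clock, one dense parameter and any number
of integer parameters. Thus, with $n$ nonparametric clocks and $r$ dense
parameters, the decidability theorem of~\cite{BBLS15} extends exactly when
$nr\le1$; see Table~\ref{tbl:results}. Result~(i) holds for every set of
admissible parameter values that is dense in some open interval. Its proof also
shows that one cannot decide whether a safe integer valuation stays safe under
small perturbations.

\begin{table}[t]
\caption{Reachability and safety for one parametric clock and any number of
integer parameters. New results are in bold. The results cited
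from~\cite{Miller00} concern reachability with dense parameters only;
Theorem~\ref{thm:all} covers all entries.}\label{tbl:results}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|c}
nonparametric & no dense & one dense & two or more dense\\
clocks & parameter & parameter & parameters\\\hline
0 & decidable~\cite{BBLS15} & decidable~\cite{Miller00} & decidable~\cite{Miller00}\\
1 & decidable~\cite{BBLS15} & \textbf{decidable} & \textbf{undecidable}\\
2 & decidable~\cite{BBLS15} & \textbf{undecidable} & \textbf{undecidable}\\
3 or more & decidable~\cite{BBLS15} & undecidable~\cite{Miller00} & undecidable~\cite{Miller00}
\end{tabular}
\end{table}

\paragraph{Related work.}
With one integer parameter, reachability is undecidable for three parametric
clocks~\cite{BBLS15}. For two parametric clocks in discrete time it is
decidable~\cite{BO17} and EXPSPACE-complete~\cite{GH21}. Doyen~\cite{Doyen07}
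proved undecidability for dense parameters and strict guards, using five clocks
of which two are parametric. The reductions in~\cite{BBLS15,Miller00} store each
counter of a Minsky machine in the offset between a periodically reset clock and
a reference clock. We use such offsets in~(i), but keep both counters in a
single one, which saves a clock.

Tan and Wang~\cite{TW26} recently proved that reachability is undecidable for
two parametric clocks and two integer parameters. Each of their clocks is
compared both with~$1$ and with a parameter, so rescaling time makes neither of
them nonparametric. The reachability half of~(ii) is a reduction from their
theorem. Our construction for~(ii) also shares with theirs the use of G\"odel's
remainder encoding, with separate moduli for a number and its negative. The
safety half of~(ii) defines multiplication by least common multiples, an idea
that goes back to Robinson~\cite{Robinson49}; see also~\cite{PR22}.

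The induction behind~(iii) adapts Rauzy's first-return
construction~\cite{Rauzy79} from interval exchanges to nondeterministic
relations. Exchanges whose lengths are generated by two numbers were studied by
Boshernitzan~\cite{Bos88}. Reading an integer valuation as a word follows
Bollig, Quaas and Sangnier~\cite{BQS19}.

\section{Definitions}\label{sec:definitions}

We write $\N$, $\Q$ and $\R$ for the nonnegative integers, rationals and reals,
and $\fr(t)=t-\lfloor t\rfloor$ for the fractional part of a real number~$t$.
Let $\mathcal C$ and $\mathcal P$ be finite sets of clocks and parameters. A
\emph{guard} is a conjunction of constraints $x\bowtie c$ with
$x\in\mathcal C$, $c\in\N\cup\mathcal P$ and
${\bowtie}\in\{<,\le,=,\ge,>\}$.

\begin{definition}[Parametric Timed Automaton]
A \emph{parametric timed automaton (PTA)} consists of a finite set of locations,
an initial location, a set of accepting locations and finitely many transitions
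$(\ell,g,R,\ell')$, where $\ell,\ell'$ are locations, $g$ is a guard and
$R\subseteq\mathcal C$. Each parameter is declared to be either \emph{integer}
or \emph{dense}.
\end{definition}

Fix $\mathbb D\in\{\Q,\R\}$. A \emph{valuation} $\gamma$ maps integer parameters
to $\N$ and dense parameters to~$\mathbb D$. A run starts in the initial
location with all clocks at~$0$. In each step, either all clocks grow by the
same amount from $\R$, or a transition whose guard holds under $\gamma$ is taken
and the clocks in $R$ are reset to~$0$.

This is the model of~\cite{BBLS15} without invariants and action labels, which
can be removed without affecting emptiness~\cite[Section~2]{BBLS15}. We may
assume that the initial location is not accepting. The timed language
$L_\gamma(A)$ is then nonempty exactly when some run under $\gamma$ reaches an
accepting location.

\begin{problem}[Reachability]
Decide, for a PTA $A$, whether $L_\gamma(A)\ne\emptyset$ for some~$\gamma$.
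\end{problem}

\begin{problem}[Safety]
Decide, for a PTA $A$, whether $L_\gamma(A)=\emptyset$ for some~$\gamma$.
\end{problem}

As an example, consider a sensor that transmits with period $p$ and a controller
that transmits with period~$1$. The initial location has one loop that resets
$x$ when $x=p$ and another that resets $y$ when $y=1$. The accepting location is
entered on a collision, $x=p\wedge y=1$, or if the period is zero,
$x=p\wedge x=0$. The language is empty exactly when $\gamma(p)$ is irrational.
So already with two clocks the answer to the safety problem depends
on~$\mathbb D$, and the safe values need not form a finite union of intervals.

\section{Undecidability for Two Nonparametric Clocks}\label{sec:three}

A \emph{Minsky machine} is a deterministic program with two counters $c_1,c_2$
over $\N$, both initially zero. Its instructions increment a counter, test a
counter for zero and decrement it if it is positive, or halt. It is undecidable
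whether such a machine halts~\cite{Minsky67}, and whether its counters stay
bounded~\cite{KC10}. We reduce these problems to reachability and safety, using
one parameter $p$, a parametric clock $x$ and nonparametric clocks $y$ and~$z$.

\paragraph{Commands.}
The automata of this section and the next are described as programs whose
variables have finite range and are stored in the locations. Between commands,
$x=0$ and every nonparametric clock has a value in $[0,1)$. A nonparametric
clock is reset, or tested for zero, by transitions that include the guard $x=0$
and hence take no time.

The command $\cmd{wait}(p)$ has, for each nonparametric clock, a transition that
resets this clock when it equals~$1$. We then say that the clock \emph{wraps}.
The location counts the wraps of each clock up to a fixed threshold. The command
is left by a transition that resets $x$ and requires that $x=p$ and that all
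nonparametric clocks are below~$1$. A run that misses one of the equalities
never completes the command. A run that completes it takes exactly $\gamma(p)$
time units, during which a clock with initial value $w$ wraps
$\lfloor w+\gamma(p)\rfloor$ times and ends at $\fr(w+\gamma(p))$. Locations
inside commands are never accepting, so we may regard commands as deterministic.

\paragraph{Pebbles on a Circle.}
If $T$ is the time elapsed since the start, we call the points
\[ H=T,\qquad Y=T-y,\qquad Z=T-z \]
of the circle $\mathbb R/\mathbb Z$ the \emph{head} and the two \emph{pebbles}.
Neither delays nor wraps move a pebble. Testing $y=0$ tells whether $H=Y$.
Resetting $y$ places $Y$ at the head, and we denote this by $\cmd{drop}(Y)$. The
command $\cmd{goto}(Y)$ brings the head to~$Y$. It has a loop that wraps $z$,
and an exit with guard $y=1\wedge z<1$ that resets $x$ and~$y$. The commands
for $Z$ are symmetric.

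Fix integers $k\ge0$ and $d\ge1$, and put $\beta=d\gamma(p)-k$. The command
$\cmd{move}$ performs $\cmd{wait}(p)$ exactly $d$ times and counts the wraps of
each clock up to $k+1$. The automaton begins with one $\cmd{move}$ and checks
that $y$ has wrapped exactly $k$ times and is now positive. This holds if and
only if $0<\beta<1$. If the check fails, the automaton enters a sink
location~$\err$. Otherwise it drops both pebbles.

From now on, $\cmd{move}$ advances the head by~$\beta$. It \emph{passes} a
pebble if that pebble lies in the arc $(H,H+\beta]$. The program can observe
this, because the corresponding clock wraps $k+1$ times if the pebble is passed
and $k$ times otherwise.

\paragraph{Encoding of the Counters.}
The parameter provides a single step length~$\beta$. A second one is the amount
by which the head overshoots when it walks once around the circle:
\[ \varepsilon=\lceil1/\beta\rceil\,\beta-1\in[0,\beta). \]
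Let $\delta=\fr(Z-Y)$. We use three procedures, in which $P$ is either pebble.
\begin{itemize}
\item $\cmd{coarse}(P)$ executes $\cmd{goto}(P)$, one $\cmd{move}$ and
$\cmd{drop}(P)$. It advances $P$ by~$\beta$.
\item $\cmd{fine}(P)$ executes $\cmd{goto}(P)$, repeats $\cmd{move}$ until $P$
is passed, and executes $\cmd{drop}(P)$. It makes $\lceil1/\beta\rceil$ moves
and so advances $P$ by~$\varepsilon$.
\item $\cmd{measure}$ executes $\cmd{goto}(Y)$ and, unless $H=Z$, repeats
$\cmd{move}$ until $Z$ is passed. It makes $\lceil\delta/\beta\rceil$ moves,
leaves both pebbles in place, and ends with $H=Z$ exactly when
$\delta\in\beta\N$. With finite memory, the program thus learns whether
$\delta\in\beta\N$, whether $\lfloor\delta/\beta\rfloor=0$, and the parity of
$\lfloor\delta/\beta\rfloor$.
\end{itemize}
The pebbles \emph{represent} the counter values $(v_1,v_2)$ if
\begin{equation}\label{eq:rep}
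\delta=v_1\beta+v_2\varepsilon,\qquad v_2\varepsilon<\beta,\qquad
\text{and $\varepsilon>0$ if $v_2>0$.}
\end{equation}
In this case $v_1=\lfloor\delta/\beta\rfloor$, and $v_2=0$ exactly when
$\delta\in\beta\N$. Hence $\cmd{measure}$ performs both zero tests. The
instructions of a Minsky machine are translated as follows.
\begin{itemize}
\item \emph{Test and decrement.} Call $\cmd{measure}$ and branch accordingly. To
decrement $c_1$ call $\cmd{coarse}(Y)$, and to decrement $c_2$ call
$\cmd{fine}(Y)$.
\item \emph{Increment.} Execute $\cmd{goto}(Z)$ and $\cmd{move}$, and enter
$\err$ if $Y$ is passed. For $c_1$, then call $\cmd{coarse}(Z)$. For $c_2$, then
call $\cmd{measure}$, $\cmd{fine}(Z)$ and $\cmd{measure}$ again, and enter
$\err$ if the parity has changed or the new $\delta$ lies in~$\beta\N$.
\item \emph{Halt.} Enter a sink location $\halt$.
\end{itemize}

\begin{lemma}\label{lem:minsky}
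The PTA built from a Minsky machine $\mathcal M$ has the following properties.
\begin{enumerate}
\item If $\halt$ is reachable for some $\gamma(p)\in\R$, then $\mathcal M$ halts.
\item If $\mathcal M$ is unbounded, then $\err$ is reachable for every
$\gamma(p)\in\R$.
\item Suppose that the counters of $\mathcal M$ never exceed $K\ge1$, and that
\begin{equation}\label{eq:good}
\frac1N<\beta<\frac1N+\frac1{KN^2}
\end{equation}
for an integer $N\ge K+3$. Then $\err$ is unreachable, and $\halt$ is reachable
if $\mathcal M$ halts.
\end{enumerate}
\end{lemma}

\begin{proof}
If the initial check fails, the first two claims are trivial
and~\eqref{eq:good} is false. Otherwise the pebbles start by representing
$(0,0)$. All procedures terminate. We show that each instruction either enters
$\err$ or preserves~\eqref{eq:rep} with correctly updated counters.

A decrement of a positive counter subtracts $\beta$ or $\varepsilon$ from
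$\delta$, which is correct. The first check of an increment succeeds exactly
when $\delta+\beta<1$. In that case, advancing $Z$ by $\beta$ or by
$\varepsilon$ adds the same amount to~$\delta$. This settles the increment
of~$c_1$. For $c_2$, adding $\varepsilon<\beta$ increases
$\lfloor\delta/\beta\rfloor$ by at most one, so the parity is unchanged exactly
when $(v_2+1)\varepsilon<\beta$. The second check therefore succeeds exactly
when $0<(v_2+1)\varepsilon<\beta$, and then the pebbles represent
$(v_1,v_2+1)$.

This proves the first claim. For fixed $\beta$, only finitely many pairs
satisfy~\eqref{eq:rep} with $\delta<1$, which proves the second.

Under~\eqref{eq:good} we have $0<N\beta-1<1/(KN)<\beta/K$. It follows that
$(N-1)\beta<1<N\beta$, so $\varepsilon=N\beta-1$ and $0<K\varepsilon<\beta$.
Hence the second check always succeeds. So does the first, because
$\delta+\beta<(K+2)\beta\le(N-1)\beta<1$. \qed
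\end{proof}

\begin{theorem}\label{thm:three}
Let $\Delta\subseteq\R$ be dense in some nonempty open interval. Reachability
and safety are undecidable for PTA with one parametric clock, two nonparametric
clocks and a single parameter ranging over~$\Delta$.
\end{theorem}

\begin{proof}
Choose $k$ and $d$ so that $k/d$ lies in the given interval. For each $K$ and
all large $N$, the values $(k+\beta)/d$ with $\beta$ as in~\eqref{eq:good} form
a nonempty open subinterval, so one of them belongs to~$\Delta$. Now apply
Lemma~\ref{lem:minsky}. If $\halt$ is the only accepting location, the language
is nonempty for some value in $\Delta$ exactly when $\mathcal M$ halts. If
$\err$ is the only accepting location, it is empty for some value in $\Delta$
exactly when $\mathcal M$ is bounded. \qed
\end{proof}

\begin{corollary}
Given a PTA with one parametric clock, two nonparametric clocks and one
parameter $p$, whose language is empty for $p=1$, it is undecidable whether the
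language is empty for all rational $p$ in some neighbourhood of~$1$.
\end{corollary}

\begin{proof}
Take $k=d=1$ and let $\halt$ be accepting. The value $1$ fails the initial
check. If $\mathcal M$ halts, then rational values arbitrarily close to $1$
reach $\halt$. Otherwise no value does. \qed
\end{proof}

\section{Undecidability for Two Dense Parameters}\label{sec:two}

With one nonparametric clock there is only one pebble, and the head cannot leave
a position and find it again. We therefore simulate a machine with a single
counter and many parameters.

A \emph{counter program} with parameters $u=(u_1,\dots,u_m)$ is a finite
directed graph with an initial state and a goal state that has no outgoing
edges. Each edge adds some $u_i$ to the counter, subtracts some $u_i$, or
compares the counter with zero. The counter is real-valued and starts at~$0$.
Multiplying $u$ by a positive real only rescales the runs. We call $u$
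\emph{proper} if $u\in\N^m$ and $u_1=1$.

We use the following consequence of~\cite[Theorem~1]{TW26}. \emph{Reachability
is undecidable for PTA with two clocks and two integer parameters in which every
transition tests one clock for equality with a constant or a parameter and
resets exactly that clock.} For such automata, discrete and continuous time give
the same reachable locations.

\begin{lemma}\label{lem:programs}
The following questions about a counter program are undecidable.
\begin{enumerate}
\item Is the goal reachable for some proper $u$?
\item Is the goal unreachable for some proper $u$? This remains undecidable for
programs whose reachable counter values are bounded for each proper~$u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first question, take a PTA as in the cited result, with clocks $x_1$ and
$x_2$. Initially and after each transition one clock is zero, so $c=x_1-x_2$
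determines both. A transition testing $x_1=t$ can be taken, after a suitable
delay, exactly when $c-t\le0$, and it replaces $c$ by $c-t$. A transition
testing $x_2=t$ can be taken exactly when $c+t\ge0$, and it replaces $c$ by
$c+t$. Writing constants as sums of copies of $u_1$ gives a counter program.

For the second question we use the undecidability of polynomial equations
over~$\N$~\cite{Mat93}. The function $f(s)=s(s+1)$ satisfies
$f(s+t)=f(s)+f(t)+2st$. Hence it is undecidable whether a system of equations of
the forms $u_i+u_j=u_k$ and $u_k=f(u_i)$ has a proper solution. Our program
chooses an equation and can reach the goal exactly when that equation fails.

For an equation of the first form, it tests whether $u_i+u_j-u_k$ is nonzero.
For the second form let $s=u_i$. If $s=0$, it tests $u_k>0$. If $s>0$, then
$f(s)$ is the least positive common multiple of $s$ and $s+1$. So the equation
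fails exactly when $u_k=0$, or $s\nmid u_k$, or $(s+1)\nmid u_k$, or some
multiple of $s$ strictly between $0$ and $u_k$ is divisible by $s+1$. The
program chooses one of these options to verify. It compares the counter with a
parameter by subtracting, testing and adding back, and it decides divisibility
by subtracting while the counter is positive. For the last option it adds $s$
one or more times, checks each time that the counter is below $u_k$, and finally
tests divisibility by $s+1$. For fixed proper $u$, all counter values are
bounded. \qed
\end{proof}

\paragraph{Construction of the Automaton.}
Let $C$ be a counter program with $m$ parameters. We simulate it using a
parametric clock $x$, a nonparametric clock $y$ and dense parameters $p$
and~$q$. For readability we write $p,q$ also for their values. For
$1\le j\le2m$, \emph{block $j$} consists of $\cmd{wait}(q)$ followed by $j+3$
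copies of $\cmd{wait}(p)$. Its duration is
\[ \tau_j=(j+3)p+q\ \ge\ 4p . \]
The automaton first executes block $2m$ and checks that $y$ does not wrap. It
then resets $y$, executes $\cmd{wait}(p)$ and checks that $y>0$. Every failed
check leads to a sink~$\err$. At this point $p>0$, all $\tau_j$ are below~$1$,
and $y=p$.

A counter value $c\in(-p,p)$ is represented by $y=p+c$, and its sign is stored
in the location. The procedure $\cmd{lap}_j$ repeats block $j$ and stops at the
end of the first block in which $y$ wraps. The final value $w$ of $y$ is the
time since that wrap, so
\begin{equation}\label{eq:lap}
w\in[0,\tau_j),\qquad w\equiv p+c-1\pmod{\tau_j}.
\end{equation}
Although $y$ is never compared with $p$, the program can locate~$w$. If the wrap
occurred in the last $\cmd{wait}$ of the block, then $w\in[0,p)$. If it occurred
in the one before, then $w\in[p,2p)$. In both cases $w$ is the left endpoint
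exactly when $y=0$ at the end of that $\cmd{wait}$. In all other cases
$w\ge2p$. If $w\in(0,2p)$, the procedure stores the sign of the new counter
value $w-p$. Otherwise it enters~$\err$.

Next, for each $i\le m$, the automaton executes $\cmd{lap}_{2i-1}$ and
$\cmd{lap}_{2i}$ and checks that the counter is zero. This ends the
initialisation. The automaton then follows the graph of~$C$. It uses
$\cmd{lap}_{2i-1}$ to add $u_i$, $\cmd{lap}_{2i}$ to subtract $u_i$, and the
stored sign for tests. The goal state becomes a location $\goal$.

Let $\rho_j$ be the number in $[-\tau_j/2,\tau_j/2)$ congruent to $-1$
modulo~$\tau_j$. If the initialisation succeeds, we say that the valuation
\emph{encodes} the tuple $(\rho_1,\rho_3,\dots,\rho_{2m-1})$. If it fails, then
$\err$ is reachable and $\goal$ is not.

\begin{lemma}\label{lem:simulation}
\begin{enumerate}
\item Suppose that a valuation encodes $u$. Then $\goal$ is reachable exactly
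when $C$ with parameters $u$ has a run to its goal that keeps the counter in
$(-p,p)$. Moreover, $\err$ is reachable exactly when some run of $C$ leaves this
interval.
\item For every proper $u$ and every $K\in\N$, there are $\lambda>0$ and a
rational valuation with $p>\lambda K$ that encodes $\lambda u$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cmd{lap}_j$ leads from $c$ to $c'$, then $c'-c\equiv-1\pmod{\tau_j}$
by~\eqref{eq:lap}, and $|c'-c|<2p\le\tau_j/2$. Hence $c'=c+\rho_j$. Conversely,
if $|c+\rho_j|<p$, then $p+c+\rho_j$ lies in $(0,2p)$ and
satisfies~\eqref{eq:lap}, so it equals~$w$. Thus $\cmd{lap}_j$ adds $\rho_j$ if
the result lies in $(-p,p)$ and enters $\err$ otherwise. A successful
initialisation guarantees $\rho_{2i}=-\rho_{2i-1}$, and the first claim follows.

For the second claim, let $P$ be a multiple of $(2m)!$ that exceeds $K$ and
all~$u_i$. The numbers $T_j=(j+3)P+1$, $1\le j\le 2m$, are pairwise coprime.
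Indeed, a prime dividing $T_i$ and $T_j$ with $i<j$ divides $(j-i)P$, hence $P$,
hence~$1$. By the Chinese remainder theorem there is an integer $Q>T_{2m}$ with
\[ -Q\equiv u_i\pmod{T_{2i-1}},\qquad -Q\equiv-u_i\pmod{T_{2i}}
\qquad(1\le i\le m). \]
Put $\lambda=q=1/Q$ and $p=P/Q$. Then $\tau_j=T_j/Q<1$ and
$\lambda u_i<p<\tau_j/2$. Dividing the congruences by $Q$ gives
$\rho_{2i-1}=\lambda u_i=-\rho_{2i}$, so the initialisation succeeds. \qed
\end{proof}

\begin{theorem}\label{thm:two}
Reachability and safety are undecidable for PTA with one parametric clock, one
nonparametric clock, two dense parameters and no integer parameters.
\end{theorem}

\begin{proof}
Take a program from Lemma~\ref{lem:programs} and prefix it with the following
test. First check that $u_1>0$. Then, for each $i$, add $u_i$, subtract $u_1$
while the counter is positive, and check that the result is zero. This test
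terminates for every real tuple, and it succeeds exactly for the positive
multiples of proper tuples. We apply the construction above to the prefixed
program.

For reachability, let a failed test block, and let only $\goal$ be accepting. If
the language is nonempty, then by Lemma~\ref{lem:simulation}(1) the program
reaches its goal for a positive multiple of a proper tuple, and hence for that
proper tuple. Conversely, given a run to the goal for a proper tuple, apply
Lemma~\ref{lem:simulation}(2) with $K$ bounding the absolute values of the
counter on that run. The resulting language is nonempty.

For safety, let a failed test lead to the goal, and let both $\goal$ and $\err$
be accepting. If the language is empty, the valuation encodes a tuple for which
no run leaves $(-p,p)$, and so no run at all reaches the goal. This tuple passes
the test, so the goal is unreachable for a proper tuple. Conversely, suppose
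that the goal is unreachable for a proper tuple. Apply
Lemma~\ref{lem:simulation}(2) with $K$ bounding the absolute values of the
counter on all runs. Then neither $\goal$ nor $\err$ is reachable. \qed
\end{proof}

\section{Decidability for One Nonparametric Clock and One Dense Parameter}
\label{sec:decidability}

We now show that the two lower bounds are optimal. We reduce the automaton to
finitely many systems with one real variable, which do not mention the integer
parameters. These systems are analysed by following Euclid's algorithm.

\paragraph{Order Relations.}
Consider an interval $[0,c)$, possibly with a marked interior point~$a$. An
\emph{order relation} is a binary relation on this interval defined by a Boolean
combination of comparisons among its two arguments, $0$ and the marked point. It
is a union of order types, so there are finitely many order relations. By
quantifier elimination for dense linear orders they are closed under
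composition, and compositions can be computed without knowing $a$ or~$c$.

Suppose that the edges of a finite graph are labelled by order relations. For
any two vertices, the union of the compositions along all paths between them,
including the empty path, is again an order relation. It can be computed by a
fixed-point iteration. We call the resulting matrix the \emph{closure} of the
graph.

\paragraph{Difference Systems.}
A \emph{difference system} $\Phi$ consists of a finite set $S$ of states, two
states $s_0,s_f\in S$, and for all $s,s'\in S$ a Boolean combination
$\varphi_{s,s'}(e,e')$ of \emph{atoms}
\[ t\bowtie c\qquad\text{with } t\in\{e,\ e',\ e-e',\ e'-e\}
\text{ and } c\in\{0,a,b\}. \]
Positive real values of $a$ and $b$ define a graph $G_\Phi(a,b)$ on
$S\times[0,a+b)$. It has an edge from $(s,e)$ to $(s',e')$ when
$\varphi_{s,s'}(e,e')$ holds. The system \emph{accepts} $(a,b)$ if $(s_f,0)$ is
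reachable from $(s_0,0)$, and \emph{rejects} it otherwise. This depends only on
the ratio $a/b$. We identify formulae that are the same Boolean function of the
atoms, so there are finitely many systems with given $S$, $s_0$ and $s_f$.

The next lemma says that a step of Euclid's algorithm stays within this finite
set. It is proved in Appendix~\ref{app:euclid}.

\begin{lemma}\label{lem:euclid}
From $\Phi$ one can compute a difference system $\mathsf L\Phi$, with the same
$S$, $s_0$ and $s_f$, such that the following holds for all $a>b>0$. The graph
$G_{\mathsf L\Phi}(a-b,b)$ has an edge from $v$ to $v'$, where
$v,v'\in S\times[0,a)$, exactly when $G_\Phi(a,b)$ has a nonempty path from $v$
to $v'$ with all inner vertices in $S\times[a,a+b)$.
\end{lemma}

In particular, for $a>b$ the system $\Phi$ accepts $(a,b)$ if and only if
$\mathsf L\Phi$ accepts $(a-b,b)$. Exchanging the roles of $a$ and $b$ gives a
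system $\mathsf R\Phi$ that does the same for $a<b$ and the pair $(a,b-a)$.

\begin{lemma}\label{lem:systems}
It is decidable whether a difference system accepts some pair with
$a/b\in\mathbb D$, and whether it rejects some such pair.
\end{lemma}

\begin{proof}
Compute the finite graph of all systems obtained from $\Phi$ by applying
$\mathsf L$ and $\mathsf R$, with edges labelled by these letters. Repeatedly
subtracting the smaller entry of $(a,b)$ from the larger one produces a word
over $\{\mathsf L,\mathsf R\}$, and hence a path from $\Phi$ in this graph.

If $a/b$ is rational, the process stops at a pair of equal numbers, and every
finite word arises in this way. For rational ratios it therefore suffices to
decide, for each system in the graph, whether it accepts $(1,1)$. Write
$e=k+t$ with $k\in\{0,1\}$ and $t\in[0,1)$, and move $k$ into the state. Every
atom becomes constant or a comparison among $t$, $t'$ and $0$, so the closure
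gives the answer.

If $a/b$ is irrational, the word is infinite and both entries of the pair tend
to~$0$. By the continued fraction expansion, the words that arise are exactly
those containing each letter infinitely often. Call a system \emph{solved} if it
has a path from $(s_0,0)$ to $(s_f,0)$ inside $S\times\{0\}$. This property is
decidable and independent of $a$ and~$b$.

We claim that $\Phi$ accepts an irrational pair exactly when its word visits a
solved system. One direction is immediate. For the other, fix an accepting path.
By Lemma~\ref{lem:euclid}, deleting the vertices removed in one step leaves an
accepting path of the next system. Eventually the sum of the two entries is
smaller than every positive value on the path, and that system is solved.

Hence some irrational pair is accepted exactly when the finite graph contains a
solved system. Some irrational pair is rejected exactly when, in the subgraph of
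unsolved systems, $\Phi$ can reach a closed walk that uses both letters. \qed
\end{proof}

\paragraph{Construction of the Difference Systems.}
Let $A$ have a parametric clock $x$, a nonparametric clock $y$, integer
parameters $p_1,\dots,p_m$ and one dense parameter. Let $M\in\N$ bound its
constants. We consider valuations in which the dense parameter is not an
integer. Write its value as $p_0+a$, where $p_0$ is a new integer parameter and
$0<a<1$, and put $b=1-a$.

Cut the $x$-axis at the points of $\N\cup(\N+a)$ and the $y$-axis at the points
of~$\N$. Each axis splits into points and open intervals, and a \emph{cell} is a
product of two such pieces. Every guard has a constant truth value on each cell.
A \emph{segment} is a nonempty intersection of a cell with a line on which $x-y$
is constant.

\begin{lemma}\label{lem:segments}
The set of clock values with which a given location is reachable is a union of
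segments.
\end{lemma}

\begin{proof}
A segment with more than one point lies in an open rectangle that does not meet
the axes. Consider a run ending in such a segment, and let $\nu$ be any point of
the segment. After its last reset, or from the start if there is none, the run
moves along the line of the segment and enters it during a delay. All later
transitions reset no clock, and their guards hold throughout the cell. We can
therefore end that delay at $\nu$ and take all later transitions there. \qed
\end{proof}

Consequently, reachability in $A$ coincides with reachability in the following
graph on pairs of a location and a segment. There is an edge from each segment
to the next one on its line, and an edge whenever a transition leads from some
point of one segment to some point of another.

We describe this graph in coordinates. Put $\xi=\fr(x)$ and $e=\fr(x-y)$. Let
$I$ be the set among $\{0\}$, $(0,a)$, $\{a\}$, $(a,1)$ that contains $\xi$, and
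let $\sigma\in\{-,0,+\}$ be the sign of $\xi-e$. Then $\fr(y)$ equals $\xi-e+1$
if $\sigma=-$, and $\xi-e$ otherwise. So the segments are exactly the nonempty
sets obtained by fixing $\lfloor x\rfloor$, $\lfloor y\rfloor$, $I$, $\sigma$
and~$e$. We may replace $\lfloor y\rfloor$ by $j=\min(\lfloor y\rfloor,M+1)$,
since larger values affect neither the guards nor the other coordinates. Call
$i=\lfloor x\rfloor$ the \emph{level} and $\mu=(\ell,j,I,\sigma)$ the
\emph{mode}, where $\ell$ is the location. Vertices are now triples $(i,\mu,e)$.
Triples that describe no segment will never be reached.

The \emph{letter} $\lambda_i$ of level $i$ records whether $i$ is smaller than,
equal to or larger than each of $p_0,\dots,p_m$ and $0,\dots,M$. The truth value
of every guard is determined by $\mu$ and~$\lambda_i$. The edges leaving
$(i,\mu,e)$ are listed below, where $e'$ is the new value of $e$ and $\ell'$ is
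the target of an enabled transition.
\begin{enumerate}
\item A delay keeps $e'=e$, and it either keeps the level or increases it by
one. Which of these happens, and the next mode, depend only on $\mu$ and on how
$e$ compares with $0$ and~$a$.
\item A transition without resets changes only the location.
\item A transition resetting only $y$ keeps the level and gives $e'=\xi$. It
leads to the mode $(\ell',0,I,0)$ with any $e'\in I$ such that $e'-e$ has
sign~$\sigma$.
\item A transition resetting $x$ leads to level~$0$. If it also resets $y$, the
new mode is $(\ell',0,\{0\},0)$ and $e'=0$. Otherwise $e'=\fr(e-\xi)$. For
$\sigma=0$ this gives the mode $(\ell',j,\{0\},0)$ and $e'=0$. For $\sigma\ne0$
it gives the mode $(\ell',j,\{0\},-)$ with any $e'\in(0,1)$ such that
\[ e-e'\in I\ \ \text{if }\sigma=-,\qquad 1-(e'-e)\in I\ \ \text{if }\sigma=+. \]
\end{enumerate}
Edges of types 1--3 are given by order relations on $[0,1)$ with marked
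point~$a$. Edges of type~4 are given by Boolean combinations of atoms, because
$1-a=b$ and $|e-e'|<1$. None of these formulae depends on the value of~$a$.

Let $R_i(\mu,\mu')$ be the set of pairs $(e,e')$ such that $(i,\mu',e')$ is
reachable from $(0,\mu,e)$ by edges of types 1--3. Let $E_\lambda$ be the
closure of those edges of types 1--3 that stay within a level with
letter~$\lambda$. Let $U$ be the matrix of the delay edges that increase the
level. With matrix products formed by composition and union,
\begin{equation}\label{eq:levels}
R_0=E_{\lambda_0},\qquad R_{i+1}=R_i\,U\,E_{\lambda_{i+1}} .
\end{equation}
Thus every $R_i$ is a matrix of order relations. The \emph{summary} of the
values of $p_0,\dots,p_m$ is the set $\Sigma=\{(\lambda_i,R_i)\mid i\in\N\}$. It
is a subset of a fixed finite set and does not depend on~$a$.

A summary $\Sigma$ defines a difference system $\Phi_\Sigma$. Its states are the
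modes, the pairs of a letter and a mode, and a final state~$s_f$. The state
$s_0$ is the mode of the initial configuration. There are three kinds of edges:
\begin{itemize}
\item from $\mu$ to $(\lambda,\mu')$, given by the union of the relations
$R(\mu,\mu')$ with $(\lambda,R)\in\Sigma$;
\item from $(\lambda,\mu')$ to modes, given by the edges of type~4 enabled by
$\lambda$ and~$\mu'$;
\item from $(\lambda,\mu')$ to $s_f$, with formula $e'=0$, if the location of
$\mu'$ is accepting.
\end{itemize}

\begin{lemma}\label{lem:summary}
If the values of $p_0,\dots,p_m$ have summary $\Sigma$, then the language of $A$
is nonempty exactly when $\Phi_\Sigma$ accepts $(a,1-a)$. The set of all
summaries is computable.
\end{lemma}

\begin{proof}
Split a path in the segment graph at its edges of type~4. Each piece starts at
level~$0$ and ends at some level $i$, so it is represented by an edge of the
first kind with letter~$\lambda_i$. Conversely, each edge of the first kind
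stands for such a piece, ending at some level with the stated letter. The
subsequent edge of type~4 depends on that level only through its letter. This
proves the first claim.

For the second claim, let $\lambda_\infty$ be the letter whose entries all say
``larger''. Every sequence $\lambda_0\lambda_1\cdots$ consists of a finite word
followed by $\lambda_\infty$ forever. The possible prefixes that end in
$\lambda_\infty$ form a regular language: each component reads ``smaller'' some
number of times, then ``equal'' once, then ``larger'', and for a constant $c$
the first number is~$c$. By~\eqref{eq:levels}, a deterministic finite automaton
reading the letters can maintain $R_i$ and the set
$\{(\lambda_k,R_k)\mid k\le i\}$. Compute the states that it reaches on the
possible prefixes. From each of them, read $\lambda_\infty$ until a state
repeats. The sets then stored are exactly the summaries. \qed
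\end{proof}

\begin{theorem}\label{thm:decidable}
Reachability and safety are decidable for PTA with one parametric clock, one
nonparametric clock, one dense parameter and any number of integer parameters.
\end{theorem}

\begin{proof}
Both problems are decidable for one parametric clock when all parameters are
integers~\cite[Theorem~2]{BBLS15}. This handles the integer values of the dense
parameter. For the other values, $a$ varies independently of $p_0,\dots,p_m$,
and $a/(1-a)$ ranges over all positive elements of~$\mathbb D$. By
Lemma~\ref{lem:summary}, it remains to ask whether one of finitely many
computable systems $\Phi_\Sigma$ accepts, or respectively rejects, a pair with
such a ratio. Lemma~\ref{lem:systems} decides both questions. \qed
\end{proof}

\begin{theorem}\label{thm:all}
Let $n,r\in\N$ and $\mathbb D\in\{\Q,\R\}$. Consider PTA with one parametric
clock, at most $n$ nonparametric clocks, at most $r$ dense parameters and any
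number of integer parameters. Reachability and safety for this class are both
decidable if $nr\le1$, and both undecidable otherwise.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:three} and~\ref{thm:two} cover $nr\ge2$,
Theorem~\ref{thm:decidable} covers $n=r=1$, and \cite[Theorem~2]{BBLS15} covers
$r=0$. For $n=0$ we recall the usual one-clock argument (cf.~\cite{Miller00}).
Suppose that two valuations order the parameters and the constants, including
$0$, in the same way. Then an increasing bijection of $\R$ fixes the constants
and maps one valuation to the other, and it maps runs to runs. There are
finitely many orderings. Whether an ordering is realised is a mixed integer
linear feasibility problem, and if it is realised, then it is realised by a
rational valuation. Emptiness under a rational valuation is
decidable~\cite{AD94}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

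For one parametric clock and at least one nonparametric clock, the decidability
theorem of~\cite{BBLS15} extends beyond integer parameters in exactly one case
of Table~\ref{tbl:results}: one dense parameter and one nonparametric clock.
Adding a second of either makes both reachability and safety undecidable.

We have not determined the complexity of the new decidable case. Our reductions
rely on equality guards, so they say nothing about automata with strict guards
only. Finally, Theorem~\ref{thm:three} lets the parameter vary, and it does not
settle whether three clocks suffice for undecidability when one of them is
compared with a fixed irrational number.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:euclid}}\label{app:euclid}

Assume $a>b>0$ and put $a'=a-b$. Call a vertex \emph{low} if its value lies in
$[0,a)=[0,a'+b)$. Call it \emph{high} otherwise, and write its value as $a+t$
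with $t\in[0,b)$. We must describe the paths between low vertices whose inner
vertices are high, using atoms with the bounds $0$, $a'$ and~$b$. Below,
``constant'' means that the truth value is the same for all $a>b>0$ and all
vertices of the kinds considered.

\paragraph{Edges between low vertices.}
Here $e$, $e'$ and $|e-e'|$ are all smaller than~$a$. So the atoms with bound
$a$ are constant, and the remaining atoms already have the required form.

\paragraph{Edges between high vertices.}
Let $e=a+t$ and $e'=a+t'$. Comparing $e$ or $e'$ with $a$ amounts to comparing
$t$ or $t'$ with~$0$. Comparing $\pm(e-e')$ with $0$ amounts to comparing $t$
with~$t'$. All other atoms are constant, because $e,e'>b$ and $|e-e'|<b$. These
edges are therefore order relations on $[0,b)$ with no marked point. Their
closure is computable and describes all paths through high vertices by
comparisons among $t$, $t'$ and~$0$.

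\paragraph{Edges between a low and a high vertex.}
Let $e$ be low and $e'=a+t$. Then
\[
e'\bowtie a\iff t\bowtie0,\qquad
e'-e\bowtie a\iff t\bowtie e,\qquad
e'-e\bowtie b\iff t\bowtie e-a'.
\]
The atoms $e\bowtie0$ and $e\bowtie b$ are kept. All other atoms are constant,
because $e<a\le e'$ and $b<e'$. So an edge into the high part is described by
comparisons among $t$, $0$, $b$, $e$ and $e-a'$. Symmetrically, an edge from a
high value $a+t'$ to a low value $e'$ is described by comparisons among $t'$,
$0$, $b$, $e'$ and $e'-a'$.

\paragraph{Excursions through the high part.}
A path from a low vertex $(s,e)$ to a low vertex $(s',e')$ with at least one
inner vertex, all of them high, consists of an entering edge, a possibly empty
high path, and a leaving edge. Its existence is thus a finite disjunction, over
the first and last high states, of formulae
\[
\exists t\,\exists t'\,\bigl(0\le t<b\ \wedge\ 0\le t'<b\ \wedge\
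\psi_{\mathrm{in}}\wedge\psi_{\mathrm{high}}\wedge\psi_{\mathrm{out}}\bigr),
\]
in which every atom compares two of $t$, $t'$ and the six terms
\[ 0,\qquad b,\qquad e,\qquad e-a',\qquad e',\qquad e'-a'. \]
Treat these six terms as free variables and eliminate the quantifiers in the
dense order $(\mathbb R,<)$. The result is a Boolean combination of comparisons
between the six terms. Of the fifteen pairs, five are constant:
\[ 0<b,\qquad e-a'<e,\qquad e'-a'<e',\qquad e-a'<b,\qquad e'-a'<b. \]
The last two hold because $e,e'<a$. Six further pairs compare $e$ or $e'$ with
$0$, $a'$ or~$b$. The remaining four compare $e-e'$ or $e'-e$ with $0$ or~$a'$.
All of these are atoms for the pair $(a',b)$.

The formula of $\mathsf L\Phi$ for the states $s,s'$ is the disjunction of the
formula for edges between low vertices and the formula for excursions, with the
symbol $a'$ renamed to~$a$. No step of the construction uses the values of $a$
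and~$b$. \qed

\end{document}
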